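# A Speed Limit for One-Step Policy Tracking in Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop methods for bilevel reinforcement learning (RL) replace the follower's best response by a *tracker*, which takes one policy mirror descent step whenever the leader changes the environment. We ask how fast the leader may move before the tracker is lost. Let $H$ be the effective horizon, $\eta\in(0,1]$ the normalized tracker stepsize, and $d$ the value drift per iteration. Drift and error are measured in units of the entropy temperature. For $d\le 1/48$, the worst-case tracking error is $\Theta(\min\{d/\eta,(d/\eta)^2\})$, whatever the horizon and the size of the MDP. For $d\ge 32$, it is $\Theta(d/\eta+Hd)$. All constants are absolute. Thus there is a speed limit, and tuning the stepsize cannot move it by more than a constant factor. Beyond the limit, a periodic reward can hold the tracker at a bad policy forever, even though the optimal policy is almost motionless.

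## 1 Introduction

In bilevel RL a leader chooses a parameter $x$ of an MDP, and a follower responds with an optimal policy $\pi^\star(x)$. Penalty methods need this response at every outer iteration [2]. The PBRL-SL method of [1] replaces it with a policy that receives a single step of regularized policy mirror descent (PMD) per outer step.

The case for this replacement rests on a lemma, stated in [1] without proof, that the tracker contracts toward $\pi^\star(x)$ up to a drift caused by the motion of $\pi^\star(x)$. In that picture the error grows in proportion to the leader's speed, and no speed is special.

This paper asks: **how fast can the leader move before a one-step tracker loses the follower?**

Let $\tau$ be the temperature, $H=1/(1-\gamma)$, and $\eta=\beta\tau/(1+\beta\tau)$, where $\beta$ is the PMD stepsize. A reward change of span $\delta$ has normalized drift $d=H\delta/\tau$; transitions may drift too. Let $\mathcal E$ be the largest value gap, divided by $\tau$, that such a leader can inflict on a tracker started at the optimum. With $\ell=d/\eta$, we prove for every $\eta$ and $\gamma$:

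| Drift | Lower bound on $\mathcal E$ | Upper bound on $\mathcal E$ |
|---|---|---|
| $d\le 1/48$ | $\min\{\ell,\ell^2\}/9$ | $8\min\{\ell,\ell^2\}$ |
| $d\ge 32$ | $(\ell+Hd)/49$ | $\ell+Hd$ |

Below the limit, tracking an arbitrary MDP is no harder than tracking a two-armed bandit with the same value drift. This holds even when $\ell$ is large, so that the tracker is far from the optimum and a local expansion does not apply. Above the limit the error is linear in the horizon, and this is not explained by motion of the optimal policy.

For comparison, the standard sup-norm contraction factor of PMD is $1-\eta/H$ [6]. Perturbing such a contraction by $d$ per step leads to an error of order $H\ell$. Our bounds improve on this by a factor of order at least $H$ below the limit, and of order $\min\{H,1/\eta\}$ above it.

## 2 Related Works

**Penalty-based and single-loop bilevel RL.** Shen, Yang and Chen [2] introduced the value and Bellman penalties, using an inner PMD loop. The tracker studied here is that of [1]. Yang, Gao and Yuan [3] amortize soft Bellman updates across outer iterations. Zeng *et al.* [4] and Gaur *et al.* [5] analyze sample-based single-loop methods. These works control tracking on the way to an outer convergence rate. We determine the tracking error itself, with matching lower bounds.

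**Regularized policy optimization in a fixed MDP.** Cen *et al.* [6] prove the global contraction quoted above. Lan [7] proves linear convergence in a metric weighted by the stationary distribution of the optimal policy; that metric changes when the MDP moves. Liu, Li and Wei [8] obtain the tight local rate $(1-\eta)^2$. We borrow two tools from this literature: the representation of the logits as averaged $Q$-functions [6, 9], and statewise policy improvement [6, 7, 8]. Our main new tool is Lemma 2, which bounds the tracker's accumulated movement along the trajectories of a *different* policy.

**Non-stationary MDPs.** Fei *et al.* [10] bound the dynamic regret of policy optimization through the variation of the optimal policies. Wang *et al.* [11] study entropy scheduling under a drift budget much like ours. Their principal regret term scales as the square root of that budget, with a factor $H^2\sqrt{|\mathcal S|\log|\mathcal A|}$. Zhang, Imani and Lan [12] derive a contraction-plus-drift recursion from an assumed contraction of the solver, with drift coefficients $H^2$ and $H^3$. These bounds exhibit neither a horizon-free regime nor a critical speed. We know of no earlier result that does so for a one-step tracker.

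## 3 Methodology

### 3.1 Preliminaries and Notation

The leader produces finite MDPs $\mathcal M_k=(\mathcal S,\mathcal A,r_k,P_k)$ for $k=0,1,\dots$, with common discount $\gamma\in[0,1)$ and entropy weight $\tau>0$. In bilevel RL, $\mathcal M_k=\mathcal M_\tau(x_k)$. The sequence may depend arbitrarily on the tracker's past.

Inequalities and scalar functions act coordinatewise, and scalars are identified with constant vectors. Write $\operatorname{sp}(F)=\max F-\min F$. For $F:\mathcal S\times\mathcal A\to\mathbb R$, put
$$\langle\pi,F\rangle(s)=\sum_a\pi(a|s)F(s,a),\qquad \operatorname{lse}(F)(s)=\log\sum_a e^{F(s,a)}.$$
The divergence $\mathrm{KL}(\pi\|\pi')$ is also a function of the state. Define
$$L_kV=r_k+\gamma P_kV,\qquad T_k^\pi V=\langle\pi,L_kV-\tau\log\pi\rangle,\qquad T_kV=\tau\operatorname{lse}(L_kV/\tau).$$
Let $V_k^\pi$ and $V_k^\star$ be the regularized value functions. Set $Q_k^\pi=L_kV_k^\pi$, $Q_k^\star=L_kV_k^\star$, and $P_k^\pi V=\langle\pi,P_kV\rangle$.

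We use two standard facts; see [6, 13].

**Fact 1 (Bellman operators).** *The operators $T_k^\pi$ and $T_k$ are monotone $\gamma$-contractions with fixed points $V_k^\pi\le V_k^\star$. The optimal policy satisfies $\tau\log\pi_k^\star=Q_k^\star-V_k^\star$.*

**Fact 2 (Value gap).** $V_k^\star-V_k^\pi=\tau(I-\gamma P_k^\pi)^{-1}\mathrm{KL}(\pi\|\pi_k^\star)$.

### 3.2 Penalty functions: what the tracking error measures

For a state distribution $\rho$, the two penalties of [1, 2] are, under entropy regularization,
$$p_{\rm val}(x_k,\pi)=\mathbb E_\rho[V_k^\star-V_k^\pi],\qquad p_{\rm bel}(x_k,\pi)=\tau\,\mathbb E_\rho\mathrm{KL}(\pi\|\pi_k^\star).$$
For a tracker $\pi_k$, we study
$$\Delta_k=\|V_k^\star-V_k^{\pi_k}\|_\infty/\tau .$$
Fact 2 gives $p_{\rm bel}(x_k,\pi_k)\le p_{\rm val}(x_k,\pi_k)\le\tau\Delta_k$ for every $\rho$.

### 3.3 Why tracking is nontrivial: intuition first

The tracker averages about $1/\eta$ past $Q$-functions, so it lags by about $d/\eta$. In a bandit this is the only error.

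In an MDP, each change of policy also leaves a Bellman residual at the state where the change occurs. The residual equals the KL divergence between consecutive policies, and it makes the state look worse than it is. The tracker may then avoid that state, while the optimal policy visits it $H$ times. The difficulty is to bound these residuals along the optimal policy's trajectories without comparing visitation probabilities.

### 3.4 The one-step tracker

**Algorithm 1** (the tracker of [1], with negative entropy). Fix $\beta\in(0,\infty]$ and a full-support policy $\pi_0$. At iteration $k$:

1. Evaluate $V_k=V_k^{\pi_k}$ and $Q_k=Q_k^{\pi_k}$.
2. At each state, minimize $-\langle\pi,Q_k\rangle+\tau\langle\pi,\log\pi\rangle+\beta^{-1}\mathrm{KL}(\pi\|\pi_k)$. This gives
$$\pi_{k+1}\propto\pi_k^{1-\eta}\exp(\eta Q_k/\tau),\qquad \eta=\frac{\beta\tau}{1+\beta\tau}\in(0,1].$$

The case $\eta=1$ is one step of soft policy iteration.

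### 3.5 Assumptions

**Assumption 3.1 (Bounded span).** *There is $B>0$ with $\operatorname{sp}(V_k^\pi)\le B$ for all $k$ and $\pi$.*

Any $B\ge H(\sup_k\operatorname{sp}(r_k)+\tau\log|\mathcal A|)$ works. No irreducibility or coverage condition is needed. Define the drift
$$d_k=\frac H\tau\Big(\operatorname{sp}(r_{k+1}-r_k)+\gamma Bp_k\Big),\qquad p_k=\max_{s,a}\|P_{k+1}(\cdot|s,a)-P_k(\cdot|s,a)\|_1. \tag{1}$$
The factor $H$ converts a one-step change into a change of value. Throughout, *horizon-free* means that $H$ enters only through this conversion. If only rewards move, $B$ plays no role in (1).

Let $A_0=Q_0-\tau\log\pi_0-V_0$ be the initial soft advantage. Set $\ell_0=\theta_0=H\operatorname{sp}(A_0)/\tau$ and
$$\ell_{k+1}=(1-\eta)\ell_k+d_k,\qquad \theta_{k+1}=(1-\eta/2)\theta_k+d_k. \tag{2}$$
Then $\ell_k\le\theta_k$. An *exact start* means $\pi_0=\pi_0^\star$, in which case $A_0=0$.

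### 3.6 Main results

**Normalization.** In the lemmas and in all proofs we take $\tau=1$, by dividing the rewards and $B$ by $\tau$.

Adding a constant to $r_k$ changes no policy, gap, span or drift. For the upper bounds we choose these constants so that $\min(r_{k+1}-r_k)=\gamma Bp_k/2$. Since $|(P_{k+1}-P_k)F|\le p_k\operatorname{sp}(F)/2$, we then have
$$0\le L_{k+1}V-L_kV\le(1-\gamma)d_k\quad\text{whenever }\operatorname{sp}(V)\le B, \tag{3}$$
$$|\gamma(P_{k+1}-P_k)F|\le(1-\gamma)d_k\,\frac{\operatorname{sp}(F)}{2B}\quad\text{for all }F\in\mathbb R^{\mathcal S}. \tag{4}$$

**Averaged quantities.** Put $W_0=V_0+H\min A_0$ and $\xi_0=\log\pi_0+W_0$, and let
$$\xi_{k+1}=(1-\eta)\xi_k+\eta Q_k,\qquad W_{k+1}=(1-\eta)W_k+\eta V_k.$$
Then $\operatorname{sp}(W_k)\le B$, and $\log\pi_k=\xi_k-m_k$ with $m_k=\operatorname{lse}(\xi_k)$. Denote the increments by
$$u_k=\xi_{k+1}-\xi_k,\qquad \nu_k=W_{k+1}-W_k,\qquad \mu_k=m_{k+1}-m_k,$$
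and define
$$c_k=m_k-W_k,\qquad z_k=L_kW_k-\xi_k,\qquad J_k=\mathrm{KL}(\pi_k\|\pi_{k+1}).$$
Convexity of $\operatorname{lse}$ and the definition of KL give
$$\langle\pi_k,u_k\rangle\le\mu_k\le\langle\pi_{k+1},u_k\rangle,\qquad J_k=\mu_k-\langle\pi_k,u_k\rangle. \tag{5}$$

**Lemma 1 (Monotone structure).** *We have $c_0=0$ and, for all $k$:*

*(a) $\mu_k=\nu_k-\eta c_k+J_k$ and $c_{k+1}=(1-\eta)c_k+J_k$.*

*(b) $0\le z_k\le(1-\gamma)\ell_k$ and $u_k=\gamma P_k\nu_k+\eta z_k$.*

*(c) $\nu_k\ge c_k\ge0$ and $u_{k+1}\ge(1-\eta)u_k$, with $u_k\ge0$.*

*(d) $W_k\le V_k\le V_k^\star\le V_{k+1}^\star\le V_k^\star+d_k$.*

*Proof.* (a) Clearly $m_0=W_0$. Since $V_k=\langle\pi_k,Q_k-\xi_k\rangle+m_k$, we have
$$\langle\pi_k,u_k\rangle=\eta(V_k-m_k)=\nu_k-\eta c_k.$$
Now use (5) and $c_{k+1}-c_k=\mu_k-\nu_k$.

(b) Direct substitution gives $z_0=A_0-\min A_0$. Because $L_k$ is affine,
$$z_{k+1}=(1-\eta)z_k+L_{k+1}W_{k+1}-L_kW_{k+1},$$
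so (3) gives the bounds. Also $u_k=\eta(L_kV_k-L_kW_k+z_k)=\gamma P_k\nu_k+\eta z_k$.

(c) Write $Q_k=\xi_{k+1}+(\eta^{-1}-1)u_k$. By (3) and (5),
$$T_{k+1}^{\pi_{k+1}}V_k\ge\langle\pi_{k+1},Q_k-\log\pi_{k+1}\rangle\ge m_{k+1}+(\eta^{-1}-1)\mu_k=m_k+\frac{\mu_k}\eta=V_k+\frac{J_k}\eta.$$
Iterating this monotone operator yields $V_{k+1}\ge V_k+J_k/\eta$. With (3), this gives $Q_{k+1}\ge Q_k$. Consequently,
$$\nu_{k+1}=(1-\eta)\nu_k+\eta(V_{k+1}-V_k)\ge(1-\eta)\nu_k+J_k,$$
$$u_{k+1}=(1-\eta)u_k+\eta(Q_{k+1}-Q_k)\ge(1-\eta)u_k.$$
Since $\langle\pi_0,A_0\rangle=0$, we have $\nu_0=-\eta H\min A_0\ge0$. Comparison with (a) gives $\nu_k\ge c_k\ge0$, and then (b) gives $u_k\ge0$.

(d) The first inequality is $\nu_k\ge0$. The others follow from Fact 1 and $0\le T_{k+1}V_k^\star-V_k^\star\le(1-\gamma)d_k$. □

The next lemma concerns a single state. The difference of squares on its right side will telescope along the trajectories of an arbitrary policy $\sigma$.

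**Lemma 2 (Movement inequality).** *Fix a state and $k\ge1$. Let $w_j=(1-\eta)^{k-1-j}$ for $0\le j<k$, with $0^0=1$. Suppose $u_j\le D$ for all $j<k$. Then every full-support distribution $\sigma$ on $\mathcal A$ satisfies*
$$c_k=\sum_{j<k}w_jJ_j\le\sum_{j<k}w_j\big(\langle\sigma,u_j^2\rangle-\mu_j^2\big)+2D\,\mathrm{KL}(\sigma\|\pi_k). \tag{6}$$

*Proof.* The equality is Lemma 1(a). Put $a_j=w_ju_j$ and $b_j=w_j\mu_j$, with $a_{-1}=0$ and $b_{-1}=0$. The vectors $a_j$ are nondecreasing in $j$ by Lemma 1(c). So are the scalars $b_j$, since (5) gives $b_0\ge0$ and
$$b_j\le\langle\pi_{j+1},a_j\rangle\le\langle\pi_{j+1},a_{j+1}\rangle\le b_{j+1}.$$
Both sequences take values in $[0,D]$.

Let $\Gamma_j=\log(\pi_j/\sigma)$ and $\delta_j=\mathrm{KL}(\sigma\|\pi_j)$. Then
$$\Gamma_{j+1}-\Gamma_j=u_j-\mu_j,\qquad \delta_{j+1}-\delta_j=\mu_j-\langle\sigma,u_j\rangle.$$
Define $G(t)=(e^t-1-t)\mathbf 1_{\{t>0\}}$ and $G_j=G(\Gamma_j)\ge0$. We have
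$$\langle\sigma,G_j\rangle\le\langle\sigma,e^{\Gamma_j}-1-\Gamma_j\rangle=\delta_j.$$
The function $e^t-G(t)$ is 1-Lipschitz. Bounding $J_j$ by the symmetrized divergence therefore gives
$$J_j\le\big\langle\sigma,(e^{\Gamma_{j+1}}-e^{\Gamma_j})(u_j-\mu_j)\big\rangle\le\big\langle\sigma,(u_j-\mu_j)^2+(G_{j+1}-G_j)(u_j-\mu_j)\big\rangle. \tag{7}$$

Summation by parts and the monotonicity of $a_j$ give
$$\begin{aligned}\sum_{j<k}(G_{j+1}-G_j)(a_j-b_j)&=G_k(a_{k-1}-b_{k-1})+\sum_{j<k}G_j\big[(b_j-b_{j-1})-(a_j-a_{j-1})\big]\\&\le G_k(D-b_{k-1})+\sum_{j<k}G_j(b_j-b_{j-1}).\end{aligned}$$
The coefficients in the last line are nonnegative scalars. Its $\sigma$-average is thus at most
$$S:=\delta_k(D-b_{k-1})+\sum_{j<k}\delta_j(b_j-b_{j-1})\ge0.$$
A second summation by parts shows that
$$S=D\delta_k+\sum_{j<k}w_j\mu_j\big(\langle\sigma,u_j\rangle-\mu_j\big).$$
Multiply (7) by $w_j$, sum, and use $S\le2S$. The identity $(u_j-\mu_j)^2+2\mu_j(u_j-\mu_j)=u_j^2-\mu_j^2$ then yields (6). □

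For $g\ge0$, define
$$\varphi(g)=g-1+e^{-g}\le\min\{g,g^2/2\}.$$
The exponential test function in the next proof is in the spirit of Khasminskii's lemma [14].

**Lemma 3 (From lag to value gap).** *If $V_k^\star-W_k\le g$ and $Q_k^\star-\xi_k\le g$, then $\Delta_k\le\varphi(g)$.*

*Proof.* Drop the index $k$. Put $E=V^\star-W$ and $F=Q^\star-\xi=\gamma PE+z$. The function $\psi(t)=t-e^{-g}(e^t-1)$ is concave, vanishes at $0$, and is nondecreasing on $(-\infty,g]$. From $\log\pi=\xi-m$ and Fact 1,
$$\langle\pi,e^F\rangle=e^{E-c},\qquad \mathrm{KL}(\pi\|\pi^\star)=E-c-\langle\pi,F\rangle.$$
Hence
$$\mathrm{KL}(\pi\|\pi^\star)+\langle\pi,\psi(F)\rangle=\psi(E-c)\le\psi(E).$$
Monotonicity and Jensen's inequality give $\psi(F)\ge\psi(\gamma PE)\ge\gamma P\psi(E)$. Therefore $\mathrm{KL}(\pi\|\pi^\star)\le(I-\gamma P^\pi)\psi(E)$. By Fact 2, $V^\star-V^\pi\le\psi(E)\le\psi(g)=\varphi(g)$. □

**Theorem 1 (Horizon-free tracking below the limit).** *If $\eta\theta_j\le1/24$ for all $j<n$, then*
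$$\Delta_n\le\varphi(2\theta_n).$$
*The hypothesis holds for every $n$ and every $\eta$ if the start is exact and all $d_j\le1/48$.*

*Proof.* The last assertion follows from $\theta_j\le2\sup_i d_i/\eta$. For the main assertion, we prove by strong induction on $n$ that
$$V_n^\star-W_n\le2\theta_n. \tag{8}$$
This suffices: it gives $Q_n^\star-\xi_n\le2\gamma\theta_n+(1-\gamma)\theta_n\le2\theta_n$, so Lemma 3 applies.

Set $D=1/12$. For $j<n$, the induction hypothesis and Lemma 1 give
$$0\le\nu_j\le2\eta\theta_j\le D,\qquad 0\le u_j\le\gamma D+(1-\gamma)\eta\theta_j\le D. \tag{9}$$
Fix $\sigma=\pi_n^\star$ and $R=(I-\gamma P_n^\sigma)^{-1}$. The matrix $R$ is nonnegative, with row sums $H$. For $k\le n$, put
$$t_k=\theta_k+\sum_{i=k}^{n-1}d_i,\qquad \delta_k=\mathrm{KL}(\sigma\|\pi_k).$$
We have $t_{k+1}=t_k-\eta\theta_k/2\ge(1-\eta/2)t_k$. The weights of Lemma 2 therefore satisfy
$$\eta\sum_{j<k}w_jt_j\le\eta t_k\sum_{i\ge1}\frac{(1-\eta)^{i-1}}{(1-\eta/2)^i}=2t_k. \tag{10}$$

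*Step 1: the residual controls the divergence.* By (3) and Lemma 1(b), $L_nW_k-\xi_k\le(1-\gamma)t_k$. Substitute $\log\sigma=L_nV_n^\star-V_n^\star$ and $\log\pi_k=\xi_k-W_k-c_k$ into $\delta_k$. This gives
$$\delta_k\le-(I-\gamma P_n^\sigma)(V_n^\star-W_k)+c_k+(1-\gamma)t_k.$$
Applying $R$, we obtain
$$R\delta_k+(V_n^\star-W_k)\le Rc_k+t_k. \tag{11}$$
Both terms on the left are nonnegative, the second by Lemma 1(d).

*Step 2: the squares telescope.* Let $j<n$. Lemma 1(b), (9) and Jensen's inequality give
$$u_j^2\le(\gamma P_j\nu_j)^2+2D\eta z_j\le\gamma P_j(\nu_j^2)+2D\eta(1-\gamma)\theta_j.$$
Since $\nu_j=\eta(V_j-W_j)$, we have $\operatorname{sp}(\nu_j^2)\le2D\operatorname{sp}(\nu_j)\le4D\eta B$. By (4), replacing $P_j$ with $P_n$ costs at most $2D\eta(1-\gamma)\sum_{i=j}^{n-1}d_i$. Thus
$$\langle\sigma,u_j^2\rangle\le\gamma P_n^\sigma(\nu_j^2)+2D\eta(1-\gamma)t_j.$$
Lemma 1(a) also gives
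$$\mu_j^2\ge\nu_j^2+2\nu_j(\mu_j-\nu_j)\ge\nu_j^2-2D\eta c_j.$$
Subtracting and applying $R$ yields
$$R\big(\langle\sigma,u_j^2\rangle-\mu_j^2\big)\le-\nu_j^2+2D\eta(t_j+Rc_j)\le2D\eta(t_j+Rc_j). \tag{12}$$

*Step 3: absorption.* Use Lemma 2 at every state and apply $R$. By (11) and (12), for $1\le k\le n$,
$$Rc_k\le2D\eta\sum_{j<k}w_j(t_j+Rc_j)+2D(Rc_k+t_k).$$
We claim that $Rc_k\le t_k$. This holds for $k=0$. If it holds before $k$, then (10) gives
$$(1-2D)Rc_k\le8Dt_k+2Dt_k=(1-2D)t_k,$$
because $D=1/12$. Hence $Rc_n\le t_n=\theta_n$, and (11) at $k=n$ proves (8). □

**Theorem 2 (An additive bound at every speed).** *If the start is exact and all $d_k\le d$, then $\Delta_k\le d/\eta+Hd$ for every $k$.*

*Proof.* Here $\ell_k\le\ell:=d/\eta$. By Lemma 1(b) and (c),
$$W_{k+1}\ge W_k+c_k=\operatorname{lse}(L_kW_k-z_k)\ge T_kW_k-(1-\gamma)\ell.$$
Thus $W_k$ does almost as well as value iteration, however small $\eta$ is. Lemma 1(d) and Fact 1 give
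$$\|V_{k+1}^\star-W_{k+1}\|_\infty\le\gamma\|V_k^\star-W_k\|_\infty+d+(1-\gamma)\ell.$$
The claim follows from $W_0=V_0^\star$ and $W_k\le V_k$. □

**Theorem 3 (A periodic trap above the limit).** *Let $d\ge32$, $\eta\in(0,1]$ and $\gamma\ge2/3$. There is an eventually periodic sequence of MDPs, with fixed deterministic transitions and all $d_k\le d$, such that an exactly started tracker satisfies*
$$\Delta_k\ge Hd/40\quad\text{for all large }k.$$
*Moreover, at one state the tracker eventually always puts probability at least $1/2$ on a fixed set of actions whose optimal probability is at most $e^{U-Hd/40}$. The constant $U$ and the size of the MDP do not depend on $\gamma$.*

*Proof.* We do not shift the rewards in this proof. The logits start at $\xi_0=Q_0^\star$ and obey the same averaging recursion as before.

*Step 1: a rotating wave.* Let $N$ be the largest power of two for which $\chi:=2\sin(\pi/N)$ satisfies $\chi^2\ge\eta$. Then $N\ge4$. Doubling $N$ at most halves $\chi$, so $\chi^2<4\eta$. Put
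$$\omega=\frac{2\pi}N,\qquad \kappa=\frac{d\eta}{2\chi^2}\ge4,\qquad \Lambda(t)=\log\Big(\frac1N\sum_{j=1}^Ne^{t\cos j\omega}\Big).$$
Pair opposite angles and apply Jensen's inequality to the convex function $y\mapsto\cosh(4\sqrt y)$. Since $\cos^2j\omega$ averages to $1/2$, this gives $e^{\Lambda(4)}\ge\cosh(2\sqrt2)>e^2$. As $\Lambda$ is convex and $\Lambda(0)=0$, it follows that $\Lambda'(\kappa)>1/2$.

Choose $0<\varepsilon<d(\Lambda'(\kappa)-1/2)/4$. For $j=1,\dots,N$, define
$$\zeta_k(j)=\kappa\cos((k-j)\omega)-\Lambda(\kappa)-\log N+\varepsilon,\qquad v_k=\zeta_k+\frac{\zeta_{k+1}-\zeta_k}\eta.$$
Then $\operatorname{lse}(\zeta_k)=\varepsilon$ and $\zeta_{k+1}=(1-\eta)\zeta_k+\eta v_k$.

Up to a constant, $v_k(j)$ is a sinusoid in $k$ of amplitude $(\kappa/\eta)|e^{\mathrm i\omega}-1+\eta|$. Since
$$|e^{\mathrm i\omega}-1|=\chi,\qquad |e^{\mathrm i\omega}-1+\eta|^2=\eta^2+(1-\eta)\chi^2\le\chi^2,$$
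we get $|v_{k+1}-v_k|\le\kappa\chi^2/\eta=d/2$.

Under the distribution $\bar p_k=e^{\zeta_k-\varepsilon}$, the sine of $(k-j)\omega$ has mean zero and its cosine has mean $\Lambda'(\kappa)$. Using $1-\cos\omega=\chi^2/2$, we find
$$\langle\bar p_k,v_k-\log\bar p_k\rangle=\varepsilon-\frac{\kappa\chi^2}{2\eta}\Lambda'(\kappa)=\varepsilon-\frac d4\Lambda'(\kappa)<-\frac d8. \tag{13}$$

*Step 2: the MDPs.* There is a hub $o$, together with absorbing states $1,\dots,N$. The actions are $0,\dots,N$.

- At $o$, action $0$ stays at $o$ and pays $y_k$.
- At $o$, action $j\ge1$ exits to state $j$ and pays $(1-\gamma)v_k(j)$.
- At state $j$, every action pays $(1-\gamma)v_k(j)-\log(N+1)$.

The tracker and the optimal policy are uniform at the absorbing states. Hence $Q_k(o,j)=Q_k^\star(o,j)=v_k(j)$ for $j\ge1$. It follows that $\xi_k(o,j)-\zeta_k(j)\to0$, independently of $(y_k)$ and $\gamma$.

Let $\hat p_k$ be the tracker's distribution at $o$ conditional on exiting, and put $b_k=\langle\hat p_k,v_k-\log\hat p_k\rangle$. By (13), periodicity and continuity, there is $k_0$ such that
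$$\sum_{j\ge1}e^{\xi_k(o,j)}\ge1\quad\text{and}\quad b_k\le-d/8\qquad\text{for }k\ge k_0. \tag{14}$$
Set $U=\max_{k,j}|v_k(j)|+\log(N+1)$. Take $y_k=-U$ for $k\le k_0$, and afterwards let
$$y_{k+1}=\min\{y_k+(1-\gamma)d/2,\ d/40\}.$$
Every reward changes by at most $(1-\gamma)d/2$ per step, so $d_k\le d$.

*Step 3: the tracker keeps exiting.* We show that $\xi_k(o,0)\le0$ for all $k$.

For $k\le k_0$, the value $V_k^\star(o)$ is the fixed point of the monotone contraction
$$V\mapsto\log\Big(e^{-U+\gamma V}+\sum_je^{v_k(j)}\Big).$$
This map sends $U$ to at most $U$, so $V_k^\star(o)\le U$. Hence $Q_k(o,0)\le Q_k^\star(o,0)\le0$, which proves the claim up to time $k_0$.

Now let $k\ge k_0$ and $\xi_k(o,0)\le0$. By (14), the tracker's exit probability $q$ is at least $1/2$. Writing $h_2$ for binary entropy, policy evaluation gives
$$V_k(o)=\frac{qb_k+(1-q)y_k+h_2(q)}{1-\gamma+\gamma q}.$$
Since $d\ge32$, the numerator is at most $q(-d/8+d/40+2\log2)\le-qd/20$. The denominator is positive and at most $(2-\gamma)q$. Thus $V_k(o)<0$, and $\gamma\ge2/3$ gives
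$$Q_k(o,0)=y_k+\gamma V_k(o)\le\frac d{40}-\frac{\gamma}{2-\gamma}\cdot\frac d{20}\le0.$$
Therefore $\xi_{k+1}(o,0)\le0$, which completes the induction.

Eventually $y_k=d/40$, and staying forever shows that $V_k^\star(o)\ge Hd/40$. This proves the bound on $\Delta_k$. The optimal exit probability is $\sum_je^{v_k(j)-V_k^\star(o)}\le e^{U-Hd/40}$. □

**Theorem 4 (The tracking law).** *Let $\mathcal E(d,\eta,\gamma)$ be the supremum of $\Delta_n$ over all $n$ and all finite MDP sequences $\mathcal M_0,\dots,\mathcal M_n$ with an exact start and all $d_k\le d$. With $\ell=d/\eta$,*
$$\tfrac19\min\{\ell,\ell^2\}\le\mathcal E\le8\min\{\ell,\ell^2\}\qquad\text{if }d\le1/48,$$
$$\tfrac1{49}(\ell+Hd)\le\mathcal E\le\ell+Hd\qquad\text{if }d\ge32.$$
*The lower bounds use reward drift only.*

*Proof.* The upper bounds follow from Theorem 1, with $\theta_n\le2\ell$, and from Theorem 2.

For the lower bounds, take a hub with two exits and no staying action. As above, arrange that the exits have values $0$ and $v_0+kd$. The tracker's logit difference at time $k$ is then $v_0+kd-\ell_k$, where $\ell_k=\ell(1-(1-\eta)^k)$. Choose $v_0$ so that this difference vanishes at time $n$. The gap at the hub is
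$$\log(1+e^{\ell_n})-\ell_n/2-\log2=\log\cosh(\ell_n/2).$$
Letting $n\to\infty$ gives, for every $d$,
$$\mathcal E\ge\log\cosh(\ell/2)\ge\min\{\ell,\ell^2\}/9.$$
The last step uses $\log\cosh t\ge t^2/2-t^4/12$ when $\ell\le1$, and convexity when $\ell\ge1$.

If $d\ge32$, we thus have $\mathcal E\ge\ell/9$. We also have $\mathcal E\ge Hd/40$: for $\gamma\ge2/3$ this is Theorem 3, and otherwise $Hd\le3\ell$. Adding the two bounds gives $\ell+Hd\le49\mathcal E$. □

**Remark 3.1 (Contraction with drift).** Let $e_k^2=\mathbb E_\rho\mathrm{KL}(\pi_k\|\pi_k^\star)$, a weighted form of the error used in [1]. Theorem 1 gives $e_k\le\sqrt2\,\theta_k$, and $\theta_k$ obeys the linear recursion (2). Below the limit, this is a rigorous substitute for the tracking lemma of [1].

Above the limit, Theorem 3 gives
$$\mathrm{KL}(\pi_k\|\pi_k^\star)(o)\ge Hd/80-U/2-\log2$$
for all large $k$. During this time $\pi_k^\star$ moves by only $e^{-\Omega(H)}$ in total variation. So the tracking error is not bounded by the speed of the optimal policy times any polynomial in $H$.

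**Remark 3.2 (Irreducibility).** The lower bounds survive the irreducibility assumption of [1], with arbitrarily small loss. Build the example with discount $\gamma_0<\gamma$, and mix its kernel with a uniform restart of probability $1-\gamma_0/\gamma$. At discount $\gamma$, each policy's $Q$-function shifts by a constant. The tracker and the optimal policy are therefore unchanged, and by Fact 2 the gap does not decrease. The drift is multiplied by $(1-\gamma_0)/(1-\gamma)$, which tends to $1$ as $\gamma_0\uparrow\gamma$.

### 3.7 Intuition and geometry

In the trap, the tracker's logits promise a value near $0$ for exiting. The exits it prefers are always past their peak, so it actually receives about $-d/8$ or less. Policy evaluation charges this loss to *staying*, because a tracker that stays will soon exit anyway. Entropy favors staying by only $O(1)$. Once $d$ exceeds a constant, the tracker never stays long enough to discover that staying forever is better. Oscillation stabilizes a configuration that would otherwise be abandoned, as in Kapitza's pendulum [15].

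The example also suggests why the stepsize drops out of the threshold. The residual created per step is of order $\eta d$, and the restoring effect of entropy per step is of order $\eta$. Lemma 2 is what shows that no MDP can do substantially more damage.

## 4 Discussion: practice, benefits, and limitations

**A rule for the outer step.** Suppose the parenthesized quantity in (1) is at most $C\|x_{k+1}-x_k\|$. Start the tracker exactly, and clip the leader's steps to length $\tau/(48CH)$. Theorem 1 and Young's convolution inequality, applied to (2), give for either penalty $p$
$$\sum_{k\le n}p(x_k,\pi_k)\le2\tau\sum_{k\le n}\theta_k^2\le\frac{8C^2H^2}{\tau\eta^2}\sum_{k<n}\|x_{k+1}-x_k\|^2 .$$
This is the form of estimate that a single-loop Lyapunov argument needs. It holds for any outer method and involves no minimum action probability or distribution mismatch coefficient.

**Longer moves.** If the leader's domain is convex, a longer move can be cut into $\lceil48CH\|x_{k+1}-x_k\|/\tau\rceil$ equal pieces, with one tracker step per piece. The number of steps needed to stay below the limit thus depends on the length of the move and not on a target accuracy.

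**Choosing $\beta$ and $\tau$.** Increasing $\beta$ reduces the lag $d/\eta$, with only constant-factor gains once $\beta\tau\ge1$. No choice of $\beta$ removes the term $Hd$. In the original units, the critical reward change per iteration is of order $\tau(1-\gamma)$, so the temperature sets the leader's admissible speed.

**Limitations and extensions.**

1. We locate the critical drift only within $[1/48,32]$, and have not optimized the constants.
2. The results assume exact policy evaluation, a constant stepsize and entropy regularization. KL regularization toward a full-support reference policy is covered by absorbing the reference into the reward.
3. Theorem 1 needs a start with $\eta\theta_0\le1/24$. We do not prove recovery from an arbitrary start while the leader keeps moving.
4. The lower bounds range over all leader paths. We do not claim that a particular outer optimizer generates the trap, and we prove no outer stationarity rate.

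## 5 Conclusion

A one-step PMD tracker has a speed limit, of the order of one temperature unit of value per iteration, for every stepsize. Below it, the worst-case error in any finite MDP is of the same order as in a two-armed bandit. Above it, the error acquires a term of order $Hd$, and a periodic reward can sustain that error indefinitely.
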